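# Alternative Theorems with Nonlinear Equalities and Kuhn-Tucker Conditions for Directionally Differentiable Multiobjective Programs

Claude

*Autonomous unpublished manuscript*

The sublinear alternative theorem of Jiménez and Novo in $\mathbb{R}^n$ is extended to systems whose equalities are continuous and positively homogeneous, but not linear. We deduce Fritz John and Kuhn-Tucker conditions for a local weak Pareto minimum of a Hadamard differentiable objective, under the extended Abadie constraint qualification. When the directional derivatives of the data and the tangent cone to the constraint set are convex, each equality has a single real multiplier. If this multiplier is negative, it acts on one subgradient, which can be prescribed in advance. The Kuhn-Tucker form requires a certain nonconvex cone to be closed, which is automatic for polyhedral data. In this convex setting, the cone attached to an equality cannot be reduced in general, and the Abadie qualification is necessary for the rule to hold for all objectives and all prescribed subgradients.

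*Keywords:* Multiobjective programming, alternative theorems, nonsmooth equality constraints, Abadie constraint qualification, Lagrange multipliers

*Mathematics Subject Classification:* 90C29, 90C46, 49J52

## 1. Introduction

A multiplier rule is usually proved in two steps. A constraint qualification turns optimality into the inconsistency of a system of directional derivatives, and an alternative theorem turns this inconsistency into multipliers. The second step rests on the separation of convex sets, so it admits convex inequalities but only linear equalities.

Jiménez and Novo [11] developed this scheme for multiobjective programs with inequality, equality and set constraints. In their alternative theorem [11, Theorem 3.13] and in their main optimality condition [11, Theorem 4.1], the objectives and the inequalities may have sublinear derivatives, but the derivatives of the equalities must be linear. The same restriction appears in recent rules such as [1] and [16]. It excludes a constraint as simple as $\min\{x,y\}=0$.

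There are two established treatments of nonsmooth equalities. The first replaces each equality by two inequalities. One can then use the Farkas lemma of Glover, Jeyakumar and Oettli [6], or work with the convex cone generated by both subdifferentials, as Ye [15] does under an Abadie type qualification. The quasidifferential conditions of Dolgopolik [3], proved under a qualification of Mangasarian-Fromovitz type, also have this form, and are the closest to ours for general nonsmooth data. Each equality receives two nonnegative multipliers, which may be positive together, and the cone of multipliers can be the whole space.

The second treatment keeps one multiplier for each equality and uses a subdifferential, as in Ioffe [10] and Mordukhovich [12]. The subgradients of the equalities are then shown to exist, but cannot be chosen. For complementarity constraints with smooth data, Harder [8] obtained conditions in which some choice is possible.

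In this work we remove the linearity hypothesis from both theorems of [11], keeping the Abadie qualification, one multiplier for each equality and the freedom of choice. Suppose, for instance, that an equality $h_k=0$ has a convex derivative at the optimum $x_0$, and fix any $a_k$ in its Dini subdifferential $\partial_Dh_k(x_0)$. Its contribution to the multiplier rule can then be confined to the nonconvex cone

$$\operatorname{cone}\partial_Dh_k(x_0)\ \cup\ \operatorname{cone}\{-a_k\},$$

simultaneously for all $k$. As in [11], the Kuhn-Tucker form of the rule needs the total cone of multipliers to be closed. The new step in the proof is to perform one separation for each direction of the multiplier, with a uniform margin, and to join the separating vectors by a fixed point argument.

Section 2 contains the notation and the approximations used for the equalities. In Section 3 we prove the alternative theorems and show that their cones of multipliers are optimal for sublinear equalities. In Section 4 we obtain the optimality conditions, a converse for the Abadie qualification, and an application to complementarity constraints with any finite number of functions.

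## 2. Notations

Inequalities $x\le y$ and $x<y$ between vectors are componentwise, and the norm is Euclidean. For $t\in\mathbb{R}$ we put $t^+=\max\{t,0\}$ and $t^-=\max\{-t,0\}$. The closure and the convex hull of a set $A$ are $\operatorname{cl}A$ and $\operatorname{co}A$, and $d(x,A)$ is the distance from $x$ to $A$.

Cones contain $0$ and need not be convex. We write

$$\operatorname{cone}A=\{0\}\cup\{ta:\ t\ge0,\ a\in A\},\qquad A^*=\{v:\ \langle a,v\rangle\le0\ \ \forall a\in A\}.$$

If $P$ is a closed convex cone, then $P^{**}=P$.

For a sublinear function $\varphi:\mathbb{R}^n\to\mathbb{R}$, the symbol $\partial\varphi$ denotes its subdifferential at $0$. This set is nonempty, compact and convex, and $\varphi(v)=\max\{\langle\xi,v\rangle:\xi\in\partial\varphi\}$. Moreover, $\partial(\sum t_i\varphi_i)=\sum t_i\partial\varphi_i$ when all $t_i\ge0$ (see [13]).

Given $f:\mathbb{R}^n\to\mathbb{R}^p$ and $x_0\in X\subset\mathbb{R}^n$, we write $x_0\in\operatorname{LWMin}(f,X)$ if no $x\in X$ in some neighborhood of $x_0$ satisfies $f(x)<f(x_0)$.

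**Definition 2.1.** Let $x_0\in X\subset\mathbb{R}^n$.

(a) The tangent cone $T(X,x_0)$ consists of the vectors $v$ for which there are $t_l\to0^+$ and $v_l\to v$ with $x_0+t_lv_l\in X$. The normal cone is $N(X,x_0)=T(X,x_0)^*$.

(b) The cone $Z_s(X,x_0)$ consists of the vectors $v$ for which one can take $v_l=v$ in (a).

**Definition 2.2.** The function $f$ is Dini differentiable at $x_0$ if

$$Df(x_0,v)=\lim_{t\to0^+}\frac{f(x_0+tv)-f(x_0)}{t}$$

exists in $\mathbb{R}^p$ for every $v$. It is Hadamard differentiable at $x_0$ if, in addition, $[f(x_0+tu)-f(x_0)]/t\to Df(x_0,v)$ as $(t,u)\to(0^+,v)$, for every $v$.

No linearity in $v$ is implied. In the Hadamard case, $Df(x_0,\cdot)$ is continuous and the difference quotients converge uniformly on compact sets of directions. If $f$ is real valued and $Df(x_0,\cdot)$ is convex, the Dini subdifferential is $\partial_Df(x_0)=\partial Df(x_0,\cdot)$.

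Throughout, $r\ge1$, $K=\{1,\dots,r\}$ and $U=\{\nu\in\mathbb{R}^r:\|\nu\|=1\}$.

**Definition 2.3.** Let $h:\mathbb{R}^n\to\mathbb{R}^r$ and let $P\subset\mathbb{R}^n$ be a closed convex cone. A function $\psi:\mathbb{R}^r\times\mathbb{R}^n\to\mathbb{R}$ is a *majorant* of $h$ on $P$ if

(m1) $\psi(\nu,\cdot)$ is sublinear for every $\nu$, and $\psi(t\nu,v)=t\psi(\nu,v)$ for $t\ge0$;

(m2) $\psi(\cdot,v)$ is upper semicontinuous for every $v$;

(m3) $\langle\nu,h(v)\rangle\le\psi(\nu,v)$ for all $\nu\in\mathbb{R}^r$ and $v\in P$.

We put $\Delta(\nu)=\partial\psi(\nu,\cdot)$.

This notion is modelled on upper convex approximations [2] and on the support functions of Ioffe's fans [9]. Convexity in $\nu$ is not required.

**Example 2.4.**

(a) If $h_k=\langle c_k,\cdot\rangle$ for all $k$, then $\psi(\nu,v)=\langle\nu,h(v)\rangle$ is a majorant, and $\Delta(\nu)=\{\sum_k\nu_kc_k\}$.

(b) Let $h_k=\alpha_k-\beta_k$, with $\alpha_k$ and $\beta_k$ sublinear. A *selection* is a family $s=(a_k,b_k)_{k\in K}$ with $a_k\in\partial\alpha_k$ and $b_k\in\partial\beta_k$. Since $h_k\le\alpha_k-\langle b_k,\cdot\rangle$ and $-h_k\le\beta_k-\langle a_k,\cdot\rangle$, each selection defines the majorant

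$$\psi_s(\nu,v)=\sum_{k\in K}\Big[\nu_k^+\big(\alpha_k(v)-\langle b_k,v\rangle\big)+\nu_k^-\big(\beta_k(v)-\langle a_k,v\rangle\big)\Big].$$

For this majorant,

$$\Delta_s(\nu)=\sum_{k\in K}\big[\nu_k^+(\partial\alpha_k-b_k)+\nu_k^-(\partial\beta_k-a_k)\big].\tag{1}$$

When $h_k$ is sublinear, we take $\alpha_k=h_k$ and $\beta_k=0$.

(c) If $h$ is Lipschitz and positively homogeneous, then $\psi(\nu,v)=\sup_w\langle\nu,h(w+v)-h(w)\rangle$ is a majorant. Here $\Delta(\nu)$ is the Michel-Penot subdifferential of $\langle\nu,h\rangle$ at $0$.

## 3. Alternative Theorems

We begin with three lemmas. The first collects two standard facts.

**Lemma 3.1.** *Let $A\subset\mathbb{R}^n$ be compact and let $E\subset\mathbb{R}^n$ be a cone.*

*(i) If $A$ is nonempty, $A$ and $E$ are convex, and $\delta=d(0,A+E)>0$, then there is a unit vector $v\in E^*$ with $\langle y,v\rangle\le-\delta$ for all $y\in A$.*

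*(ii) If $E$ is closed and $0\notin A+E$, then $\operatorname{cone}A+E$ is closed.*

**Proof.** (i) Let $z$ be the point of least norm in $\operatorname{cl}(A+E)$, and put $v=-z/\delta$. Then $\langle y+e,v\rangle\le-\delta$ for all $y\in A$ and $e\in E$. Taking $e=0$ gives the required inequality. Replacing $e$ by $te$ and letting $t\to\infty$ gives $v\in E^*$.

(ii) We may suppose that $A\ne\emptyset$. Let $t_ly_l+e_l\to z$, with $t_l\ge0$, $y_l\in A$ and $e_l\in E$. After passing to a subsequence, $y_l\to y\in A$ and $t_l\to t\in[0,\infty]$. If $t=\infty$, then $e_l/t_l\to-y$, so $-y\in E$, contrary to the hypothesis. Hence $t$ is finite and $z-ty\in E$. □

**Lemma 3.2.** *If $\psi$ satisfies (m1) and (m2), then $A_\psi=\bigcup_{\nu\in U}\Delta(\nu)$ is compact and $\operatorname{cone}A_\psi=\bigcup_{\nu\in\mathbb{R}^r}\Delta(\nu)$.*

**Proof.** For each $v$, the function $\psi(\cdot,v)$ is bounded above on $U$. Applying this to the coordinate vectors and their opposites, we see that $A_\psi$ is bounded.

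Let $z_l\in\Delta(\nu_l)$, with $\nu_l\in U$ and $z_l\to z$. We may assume that $\nu_l\to\nu\in U$. For every $v$,

$$\langle z,v\rangle\le\limsup_l\psi(\nu_l,v)\le\psi(\nu,v),$$

so $z\in\Delta(\nu)$. Thus $A_\psi$ is closed. The last assertion follows from $\Delta(t\nu)=t\Delta(\nu)$ for $t\ge0$. □

The next lemma is a variant of the minimax inequality of Fan [4], and it is proved by the usual argument for that inequality.

**Lemma 3.3.** *Let $Z\subset\mathbb{R}^n$ be compact and convex, and let $H:Z\to\mathbb{R}^r$ be continuous. Let $\chi:U\times Z\to\mathbb{R}$ be upper semicontinuous in its first variable and convex in the second, with $\langle\nu,H(v)\rangle\le\chi(\nu,v)$. If for each $\nu\in U$ there is $v\in Z$ with $\chi(\nu,v)\le0$, then $H$ has a zero in $Z$.*

**Proof.** Suppose that $\varepsilon=\min_Z\|H\|>0$. The sets $\{\nu\in U:\chi(\nu,v)<\varepsilon\}$, $v\in Z$, are open in $U$ and cover $U$. Take a finite subcover, given by points $v_1,\dots,v_q$, and a continuous partition of unity $\theta_1,\dots,\theta_q$ subordinate to it. The map $w(\nu)=\sum_l\theta_l(\nu)v_l$ is continuous from $U$ to $Z$. By convexity, $\chi(\nu,w(\nu))<\varepsilon$ for all $\nu\in U$.

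By Brouwer's theorem, the map $v\mapsto w(H(v)/\|H(v)\|)$ has a fixed point $\bar v\in Z$. With $\bar\nu=H(\bar v)/\|H(\bar v)\|$ we obtain

$$\|H(\bar v)\|=\langle\bar\nu,H(\bar v)\rangle\le\chi(\bar\nu,w(\bar\nu))<\varepsilon,$$

which is a contradiction. □

Now let $f_1,\dots,f_p,g_1,\dots,g_m$ be sublinear functions on $\mathbb{R}^n$, with $p\ge1$ and $m\ge0$. Let $h:\mathbb{R}^n\to\mathbb{R}^r$ be continuous and positively homogeneous, and let $P$ be a closed convex cone. We study the system

$$f(v)<0,\qquad g(v)\le0,\qquad h(v)=0,\qquad v\in P.\tag{2}$$

It has a solution if and only if the nonnegative number

$$\rho=\max\Big\{\min_i\,(-f_i(v)):\ g(v)\le0,\ h(v)=0,\ v\in P,\ \|v\|\le1\Big\}$$

is positive.

Given a majorant $\psi$ of $h$ on $P$, put

$$B=\operatorname{co}\bigcup_i\partial f_i,\qquad A_g=\operatorname{co}\bigcup_j\partial g_j,$$

$$D_h=\bigcup_{\nu\in\mathbb{R}^r}\Delta(\nu)+P^*,\qquad D=\operatorname{cone}A_g+D_h.$$

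The sets $B$ and $A_g$ are compact and convex. The cones $D_h$ and $D$ are in general not convex. The multiplier condition is

$$0\in\sum_{i=1}^p\lambda_i\partial f_i+\sum_{j=1}^m\mu_j\partial g_j+\Delta(\nu)+P^*,\qquad(\lambda,\mu)\ge0.\tag{3}$$

It can be satisfied with $\lambda\ne0$ exactly when $0\in B+D$.

**Theorem 3.4.** *For every majorant $\psi$ of $h$ on $P$,*

$$d(0,B+D)\le\rho.\tag{4}$$

*Moreover, if system (2) has no solution, then*

*(i) condition (3) holds for some $(\lambda,\mu,\nu)\ne0$;*

*(ii) if $D_h$ is closed, (3) holds with $(\lambda,\mu)\ne0$;*

*(iii) if $D$ is closed, (3) holds with $\lambda\ne0$.*

**Proof.** Let $\delta=d(0,B+D)$. To prove (4), we may assume that $\delta>0$. Consider the compact convex set

$$Z=\{v\in P:\ \|v\|\le1,\ \ f_i(v)\le-\delta\ \ \forall i,\ \ g(v)\le0\}.$$

Fix $\nu\in U$. The cone

$$E_\nu=\operatorname{cone}A_g+\operatorname{cone}\Delta(\nu)+P^*$$

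is convex and contained in $D$, so $d(0,B+E_\nu)\ge\delta$. By Lemma 3.1(i), there is a unit vector $v\in E_\nu^*$ with $\langle y,v\rangle\le-\delta$ for all $y\in B$. Hence $f_i(v)\le-\delta$ for all $i$. Since $E_\nu$ contains $A_g$, $\Delta(\nu)$ and $P^*$, we also have

$$g(v)\le0,\qquad\psi(\nu,v)\le0,\qquad v\in P^{**}=P.$$

Thus, for each $\nu\in U$, some $v\in Z$ satisfies $\psi(\nu,v)\le0$. Lemma 3.3, applied with $H=h$ and $\chi=\psi$, provides a zero of $h$ in $Z$. This proves that $\rho\ge\delta$.

Assume now that (2) has no solution, so that $\rho=0$.

(iii) The set $B+D$ is closed, because $B$ is compact. By (4), it contains $0$.

(ii) If $0\in A_g+D_h$, then (3) holds with $\lambda=0$ and $\sum_j\mu_j=1$. Otherwise $D$ is closed by Lemma 3.1(ii), and (iii) applies.

(i) If $0\in A_\psi+P^*$, then (3) holds with $(\lambda,\mu)=0$ and $\nu\in U$. Otherwise $D_h$ is closed by Lemmas 3.1(ii) and 3.2, and (ii) applies. □

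Theorem 3.13 of [11] is the case of part (iii) in which $h$ is linear, $\psi$ is as in Example 2.4(a), and $P$ is the cone generated by the convex constraint set, which is assumed there to be closed.

**Remark 3.5.**

(1) The proof shows that $D$ is closed whenever (3) has no nonzero solution with $\lambda=0$.

(2) For the majorants of Example 2.4(b), $D$ is the union of $2^r$ convex cones, one for each choice of signs of $\nu$. Suppose that $P$ is polyhedral and that every $g_j$, $\alpha_k$ and $\beta_k$ is a maximum of finitely many linear functions. Then these cones are finitely generated, and so $D$ is closed.

For differences of sublinear functions, the selections provide an exact alternative. We write $D_s$ for the cone $D$ associated with $\psi_s$.

**Theorem 3.6.** *Let $h_k=\alpha_k-\beta_k$, $k\in K$, with $\alpha_k$ and $\beta_k$ sublinear. Consider the following propositions:*

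*(a) System (2) has a solution.*

*(b) There is a selection $s$ such that, for every $R\subset K$, the following convex system has a solution:*

$$\begin{cases}f(v)<0,\quad g(v)\le0,\quad v\in P,\\ \alpha_k(v)\le\langle b_k,v\rangle\quad\forall k\in R,\\ \beta_k(v)\le\langle a_k,v\rangle\quad\forall k\in K\setminus R.\end{cases}$$

*(c) There is a selection $s$ such that $0\notin B+\operatorname{cl}D_s$.*

*(d) There is a selection $s$ such that (3), with $\Delta=\Delta_s$, implies $\lambda=0$.*

*Then*

*(i) (a), (b) and (c) are equivalent, and they imply (d).*

*(ii) If (d) holds with a selection for which $D_s$ is closed, then (a) holds.*

*(iii) $\rho=\max_s d(0,B+D_s)$.*

**Proof.** Given $v$ with $h(v)=0$, we can choose a selection such that

$$\langle a_k,v\rangle=\alpha_k(v)=\beta_k(v)=\langle b_k,v\rangle\qquad\forall k\in K.$$

We call it a *selection at $v$*. It satisfies $\psi_s(\nu,v)=0$ for all $\nu$.

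(i) (a) ⇒ (b). Let $v$ solve (2), and take a selection at $v$. Then $v$ solves all the systems in (b).

(b) ⇒ (c). For each $R$, let $v_R$ be a solution of norm one, and put $\delta=\min_{R,i}(-f_i(v_R))>0$. Let $y\in B$ and $z\in D_s$. Choose $\nu$ with $z\in\operatorname{cone}A_g+\Delta_s(\nu)+P^*$, and let $R=\{k:\nu_k\ge0\}$. Then $\psi_s(\nu,v_R)\le0$, so $\langle z,v_R\rangle\le0$. Therefore $\langle y+z,v_R\rangle\le-\delta$ and $\|y+z\|\ge\delta$.

(c) ⇒ (a). Since $B$ is compact, (c) means that $d(0,B+D_s)>0$. By (4), $\rho>0$.

Finally, (d) says that $0\notin B+D_s$ for some $s$. This follows from (c).

(ii) If $D_s$ is closed, $0\notin B+D_s$ gives (c).

(iii) Let $v$ attain the maximum that defines $\rho$, and let $s$ be a selection at $v$. For $y\in B$ and $z\in D_s$ we have $\langle y+z,v\rangle\le-\rho$, and so $\|y+z\|\ge\rho$. The reverse inequality, for every selection, is (4). □

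**Remark 3.7.**

(1) Suppose that $\nu_k^+$ and $\nu_k^-$ in (1) are replaced by independent nonnegative numbers. The resulting weaker statement needs only separation, since the $2r$ inequalities appearing in (b) together imply $h(v)=0$. This is the form that comes from splitting the equalities, as in [3, 6]. If it is required for all selections at once, and closures are taken, it also characterizes the inconsistency of (2). What Theorem 3.6 adds is that, *for each fixed selection*, one of the two multipliers of every equality can be taken to be zero.

(2) For linear equations, the passage from $2^r$ systems of inequalities to one system of equations is due to Rohn [14].

(3) Theorem 3.4 has the strength of a fixed point theorem. Let $F:[-1,1]^r\to\mathbb{R}^r$ be Lipschitz with constant $\ell>0$. Suppose that $F_k\le0$ on the face $x_k=-1$ and $F_k\ge0$ on the face $x_k=1$. On $P=\{(x,t):\|x\|_\infty\le t\}$ put $h(x,t)=tF(x/t)$ and $h(0)=0$, and extend $h$ by composing it with the projection onto $P$. Then

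$$\psi(\nu,(x,t))=\ell\sum_k[\nu_k^+(t+x_k)+\nu_k^-(t-x_k)]$$

is a majorant on $P$. The cone $D$ is closed, being a finite union of polyhedral cones. For every $\nu$, the function $\psi(\nu,\cdot)$ vanishes at some point $(x,1)$ with $x$ a vertex of the cube. Hence (3) is impossible for $f(x,t)=-t$ and $\lambda\ne0$. By Theorem 3.4(iii), $F$ has a zero. This is the Poincaré-Miranda theorem for Lipschitz maps.

We close the section by showing that, for sublinear equalities, the cones found above cannot be reduced.

**Proposition 3.8.** *Let $h_1,\dots,h_r$ be sublinear, $m=0$ and $P=\mathbb{R}^n$. Call a sublinear function $\varphi$ admissible if $\varphi\ge0$ on $h^{-1}(0)$.*

*(i) Let $r=1$, and let $M$ be a cone such that $0\in\partial\varphi+M$ for every admissible $\varphi$. Then $M\supset\operatorname{cone}\partial h\cup\operatorname{cone}\{-a\}$ for some $a\in\partial h$.*

*(ii) Let $\mathbb{R}^n=\mathbb{R}^{n_1}\times\dots\times\mathbb{R}^{n_r}$. Suppose that each $h_k$ depends only on the $k$-th block of variables and that $0\notin\partial h_k$. Then, for every selection $s$, the cone $D_s$ is closed, and each $z\in D_s$ is the only point of $(-\partial\varphi)\cap D_s$ for some admissible $\varphi$.*

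**Proof.** (i) For $z\in\operatorname{cone}\partial h$, the function $\varphi=-\langle z,\cdot\rangle$ is admissible, and so $z\in M$. The function $\varphi=h$ is also admissible, and so $-a\in M$ for some $a\in\partial h$.

(ii) Regard $\partial h_k$ as a subset of $\mathbb{R}^{n_k}$. Then $D_s=\prod_kM_k$, where

$$M_k=\operatorname{cone}\partial h_k\cup\operatorname{cone}\{-a_k\}.$$

Each $M_k$ is closed by Lemma 3.1(ii). Choose $e_k$ such that $\langle\xi,e_k\rangle>0$ for all $\xi\in\partial h_k$.

Let $z=(z_1,\dots,z_r)\in D_s$. If $z_k\in\operatorname{cone}\partial h_k$, put $B_k=\{-z_k\}$. Otherwise $z_k=-ta_k$ with $t>0$, and we put

$$B_k=\{\xi\in\operatorname{cone}\partial h_k:\ \langle\xi,e_k\rangle=t\langle a_k,e_k\rangle\}.$$

In both cases $B_k$ is compact and convex, and $(-B_k)\cap M_k=\{z_k\}$.

The support function of $B_k$ is nonnegative at every $v$ with $h_k(v)=0$. In the first case this is because $\langle z_k,v\rangle\le0$. In the second, some $\xi\in\partial h_k$ satisfies $\langle\xi,v\rangle=0$, and a positive multiple of $\xi$ belongs to $B_k$. It suffices to take as $\varphi$ the support function of $\prod_kB_k$. □

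## 4. Optimality conditions

We apply the previous results to the problem

$$(\mathrm P)\qquad\operatorname{Min}\{f(x):\ x\in S\cap Q\},\qquad S=\{x\in\mathbb{R}^n:\ g(x)\le0,\ h(x)=0\},$$

where $f:\mathbb{R}^n\to\mathbb{R}^p$, $g:\mathbb{R}^n\to\mathbb{R}^m$, $h:\mathbb{R}^n\to\mathbb{R}^r$ and $Q\subset\mathbb{R}^n$. For a feasible point $x_0$, let $J_0=\{j:g_j(x_0)=0\}$ and

$$C(S)=\{v:\ Dg_j(x_0,v)\le0\ \ \forall j\in J_0,\ \ Dh(x_0,v)=0\}.$$

This linearized cone need not be convex. Only the active inequalities appear in the rules below; the others receive the multiplier zero.

**Theorem 4.1.** *Let $x_0\in S\cap Q$ and assume the following:*

*(a) $P$ is a closed convex cone contained in $T(Q,x_0)$.*

*(b) The functions $g_j$, $j\in J_0$, and $h$ are Dini differentiable at $x_0$. The functions $\gamma_j\ge Dg_j(x_0,\cdot)$ are sublinear, $Dh(x_0,\cdot)$ is continuous, and $\psi$ is a majorant of $Dh(x_0,\cdot)$ on $P$.*

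*(c) The extended Abadie constraint qualification (EACQ) holds:*

$$C(S)\cap T(Q,x_0)\subset T(S\cap Q,x_0).$$

*(d) $x_0\in\operatorname{LWMin}(f,S\cap Q)$.*

*(e) $f$ is Hadamard differentiable at $x_0$, and the functions $\varphi_i\ge Df_i(x_0,\cdot)$ are sublinear.*

*Put $D_h=\bigcup_\nu\Delta(\nu)+P^*$ and $D=\operatorname{cone}\operatorname{co}(\bigcup_{j\in J_0}\partial\gamma_j)+D_h$. Then*

*(i) there is $(\lambda,\mu,\nu)\ne0$ such that*

$$0\in\sum_{i=1}^p\lambda_i\partial\varphi_i+\sum_{j\in J_0}\mu_j\partial\gamma_j+\Delta(\nu)+P^*,\qquad(\lambda,\mu)\ge0;\tag{5}$$

*(ii) if $D_h$ is closed, (5) holds with $(\lambda,\mu)\ne0$;*

*(iii) if $D$ is closed, (5) holds with $\lambda\ne0$.*

**Proof.** By Theorem 3.4, it is enough to show that no vector $v$ satisfies

$$\varphi_i(v)<0\ \ \forall i,\qquad\gamma_j(v)\le0\ \ \forall j\in J_0,\qquad Dh(x_0,v)=0,\qquad v\in P.\tag{6}$$

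Such a vector would belong to $C(S)\cap T(Q,x_0)$. By (c), there would be feasible points $x_0+t_lv_l$ with $t_l\to0^+$ and $v_l\to v$. By (e),

$$\frac{f_i(x_0+t_lv_l)-f_i(x_0)}{t_l}\longrightarrow Df_i(x_0,v)\le\varphi_i(v)<0$$

for every $i$, contrary to (d). □

For quasidifferentiable equalities, Example 2.4(b) gives a rule with prescribed elements of the quasidifferentials, as in [3]. Here it holds under (EACQ), and at most one of the two multipliers of each equality is nonzero. The case of convex derivatives reads as follows.

**Corollary 4.2.** *Suppose that $T(Q,x_0)$ is convex, that $f$ is Hadamard differentiable at $x_0$, and that $g_j$, $j\in J_0$, and $h$ are Dini differentiable at $x_0$, all components having convex derivatives. Assume (EACQ) and $x_0\in\operatorname{LWMin}(f,S\cap Q)$. Choose any $a_k\in\partial_Dh_k(x_0)$, $k\in K$. Then there is $(\lambda,\mu,\nu)\ne0$, with $(\lambda,\mu)\ge0$, such that*

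$$\begin{aligned}0\in{}&\sum_{i=1}^p\lambda_i\partial_Df_i(x_0)+\sum_{j\in J_0}\mu_j\partial_Dg_j(x_0)\\&+\sum_{\nu_k>0}\nu_k\partial_Dh_k(x_0)+\sum_{\nu_k<0}\nu_ka_k+N(Q,x_0).\end{aligned}$$

*One can take $(\lambda,\mu)\ne0$ if the cone*

$$D_h=\sum_{k\in K}\big(\operatorname{cone}\partial_Dh_k(x_0)\cup\operatorname{cone}\{-a_k\}\big)+N(Q,x_0)$$

*is closed. One can take $\lambda\ne0$ if $D=\operatorname{cone}\operatorname{co}(\bigcup_{j\in J_0}\partial_Dg_j(x_0))+D_h$ is closed.*

**Proof.** Apply Theorem 4.1 with $P=T(Q,x_0)$, $\varphi_i=Df_i(x_0,\cdot)$ and $\gamma_j=Dg_j(x_0,\cdot)$. Use the majorant of Example 2.4(b), with $\alpha_k=Dh_k(x_0,\cdot)$ and $\beta_k=0$. □

When $Dh(x_0,\cdot)$ is linear, each $\partial_Dh_k(x_0)$ is a singleton. The hypotheses and the three conclusions of the corollary then become exactly those of [11, Theorem 4.1].

**Remark 4.3.** Hypotheses (c) and (e) are used only to exclude solutions of (6). This can also be done in the following two situations.

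(1) The function $f$ is only Dini differentiable, and $C(S)\cap T(Q,x_0)\subset\operatorname{cl}Z_s(S\cap Q,x_0)$. Indeed, if (6) had a solution, the open set $\{v:\varphi_i(v)<0\ \forall i\}$ would meet $Z_s(S\cap Q,x_0)$, contradicting (d). This extends [11, Theorem 4.5].

(2) We have $p=1$, the function $f$ is Fréchet differentiable at $x_0$, and the Guignard type condition $C(S)\cap T(Q,x_0)\subset\operatorname{cl}\operatorname{co}T(S\cap Q,x_0)$ holds. Indeed, by (d), the linear function $Df(x_0,\cdot)$ is nonnegative on the last cone.

The first part of the next example compares the corollary with the earlier rules. The second part shows that closedness cannot be omitted.

**Example 4.4.**

(a) In $\mathbb{R}^3$, let $x_0=0$, $Q=\mathbb{R}^3$ and

$$f=x+y,\qquad h_1=|x|-z,\qquad h_2=|y|-z.$$

The feasible set is the closed cone $C(S)$, so (EACQ) holds. Choose $a_1=a_2=(0,0,-1)$. Then

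$$D=\{u:\ u_3\le-|u_1|-|u_2|\}\cup\{u:\ u_1=0\}\cup\{u:\ u_2=0\}.$$

This cone is closed and does not contain $-\nabla f=(-1,-1,0)$. By Corollary 4.2, the origin is not a local minimum.

Theorem 4.1 of [11] does not apply to this problem. With the same $a_1,a_2$ and two multipliers for each equality, the cone $D$ is replaced by $\operatorname{co}D=\mathbb{R}^3$, which gives no information. The vector $(-1,-1,0)$ belongs to the limiting, Clarke and Michel-Penot subdifferentials of $h_1-h_2=|x|-|y|$ at $0$, so the Kuhn-Tucker rules written with them are satisfied. Finally, (5) holds with $\lambda=0$ and $\nu=(1,-1)$. Thus the Fritz John condition does not reject the origin either.

(b) In $\mathbb{R}^2$, let $f=y$, $h=\sqrt{x^2+y^2}-x$ and $Q=\mathbb{R}^2$. The feasible set is the nonnegative horizontal half-axis. The origin is a minimum and (EACQ) holds. For $a=0\in\partial_Dh(0)$ we get $D=\{u:u_1<0\}\cup\{0\}$, which does not contain $-\nabla f$.

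The qualification cannot be weakened either, if all objectives and all selections are to be allowed.

**Theorem 4.5.** *Let $x_0\in S\cap Q$. Suppose that $P=T(Q,x_0)$ is convex, that the constraints $g_j$, $j\in J_0$, and $h$ are Dini differentiable at $x_0$, that each $\gamma_j=Dg_j(x_0,\cdot)$ is convex, and that $Dh_k(x_0,\cdot)=\alpha_k-\beta_k$ with $\alpha_k,\beta_k$ sublinear. Consider the following propositions:*

*(a) (EACQ) holds.*

*(b) For every selection $s$ and every Hadamard differentiable $f$ with convex derivatives $\varphi_i$ such that $x_0\in\operatorname{LWMin}(f,S\cap Q)$, condition (5) holds with $\Delta=\Delta_s$ and $\lambda\ne0$.*

*(c) The property in (b) holds for real valued convex functions $f$.*

*Then (b) ⇒ (c) ⇒ (a). If $D_s$ is closed for every selection, the three are equivalent.*

**Proof.** Finite convex functions are Hadamard differentiable with convex derivative, so (b) implies (c). Under the closedness hypothesis, (a) implies (b) by Theorem 4.1(iii).

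Suppose that (a) fails. Take a unit vector $v\in C(S)\cap P$ outside the closed cone $T=T(S\cap Q,x_0)$. By compactness, there is $\varepsilon>0$ such that

$$\varphi(w)=\|w\|-(1+\varepsilon)\langle v,w\rangle>0\qquad\forall w\in T\setminus\{0\}.$$

The convex function $f(x)=\varphi(x-x_0)$ has a local minimum at $x_0$ on $S\cap Q$. Otherwise a sequence of better feasible points would give a unit vector $w\in T$ with $\varphi(w)\le0$.

Since $\varphi(v)=-\varepsilon$, the vector $v$ solves (6). By Theorem 3.6(i), there is a selection for which (5) implies $\lambda=0$. Thus (c) fails. □

The test function in this proof follows the idea of Gould and Tolle [7] of characterizing a qualification by varying the objective.

We next consider complementarity constraints with any finite number of functions.

**Corollary 4.6.** *In problem (P), let the equalities be*

$$\min_{l\in L_k}G_{kl}(x)=0,\qquad k\in K,$$

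*with $L_k$ finite, and put $L_k^0=\{l\in L_k:G_{kl}(x_0)=0\}$. Suppose that the functions $G_{kl}$ and $g_j$, $j\in J_0$, are Fréchet differentiable at $x_0$, that $T(Q,x_0)$ is a polyhedral convex cone, and that $f$ is Hadamard differentiable at $x_0$ with convex derivative. Assume (EACQ) and $x_0\in\operatorname{LWMin}(f,S\cap Q)$.*

*For each $k$, fix a probability vector $\theta_k$ indexed by $L_k^0$. Then there are $\lambda\ge0$ with $\lambda\ne0$, $\mu\ge0$ and vectors $\eta_k=(\eta_{kl})_{l\in L_k^0}$ such that*

$$0\in\sum_i\lambda_i\partial_Df_i(x_0)+\sum_{j\in J_0}\mu_j\nabla g_j(x_0)-\sum_{k\in K}\sum_{l\in L_k^0}\eta_{kl}\nabla G_{kl}(x_0)+N(Q,x_0),$$

*and, for each $k$, either $\eta_k\ge0$ or $\eta_k$ is a negative multiple of $\theta_k$.*

**Proof.** Write $h_k=\max_{l\in L_k}(-G_{kl})$. Its derivative at $x_0$ is convex, and

$$\partial_Dh_k(x_0)=\operatorname{co}\{-\nabla G_{kl}(x_0):\ l\in L_k^0\}.$$

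Apply Corollary 4.2 with $a_k=-\sum_l\theta_{kl}\nabla G_{kl}(x_0)$. The cone $D$ is closed by Remark 3.5(2). □

By Remark 4.3(2), the Guignard type condition is enough for a single differentiable objective. In that case, with two functions in each minimum, a coordinate vector $\theta_k$ gives in particular M-stationarity [5], and the conditions with prescribed $\theta_k$ are of the kind found by Harder [8]. He obtained them by applying the Poincaré-Miranda theorem to the multipliers of the branches of the problem. The argument given here works with directions instead, and so it needs no decomposition into finitely many smooth branches.

Finally, the Fritz John part of Theorem 4.1 needs no qualification when $Q$ is convex and the constraints are more regular. The use of a fixed point for this purpose follows Halkin's approach to multiplier rules (see the account in [16]) and Ioffe [10].

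**Theorem 4.7.** *Assume (b), (d) and (e) of Theorem 4.1, with $Q$ convex and $P=T(Q,x_0)$. Suppose also that $h$ and $g_j$, $j\in J_0$, are Hadamard differentiable at $x_0$, that $h$ is continuous near $x_0$, and that the inactive $g_j$ are continuous at $x_0$. Then (5) holds for some $(\lambda,\mu,\nu)\ne0$.*

**Proof.** Suppose not. For each $\nu\in U$, the compact convex set

$$A_\nu=\operatorname{co}\Big(\bigcup_i\partial\varphi_i\cup\bigcup_{j\in J_0}\partial\gamma_j\cup\Delta(\nu)\Big)$$

satisfies $0\notin A_\nu+P^*$. Since this sum is closed, Lemma 3.1(i) gives $v_\nu\in P$ at which all the $\varphi_i$, all the $\gamma_j$ and $\psi(\nu,\cdot)$ are negative. As $P=\operatorname{cl}\operatorname{cone}(Q-x_0)$, after a small perturbation and a rescaling we may take $v_\nu\in Q-x_0$.

By (m2), the sets $\{\nu'\in U:\psi(\nu',v_\nu)<\psi(\nu,v_\nu)/2\}$, $\nu\in U$, form an open cover of $U$. Hence there are finitely many of the vectors $v_\nu$, say $v_1,\dots,v_q$, and $\varepsilon>0$ such that

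$$\min_l\psi(\nu,v_l)\le-\varepsilon\qquad\forall\nu\in U.$$

Let $Z=\operatorname{co}\{v_1,\dots,v_q\}\subset Q-x_0$. The functions $\varphi_i$ and $\gamma_j$ are negative on this compact set, and the difference quotients converge uniformly on it. So, for all small $t>0$ and all $v\in Z$,

$$x_0+tv\in Q,\qquad f(x_0+tv)<f(x_0),\qquad g(x_0+tv)<0,$$

and the continuous map $H_t(v)=h(x_0+tv)/t$ satisfies $\|H_t(v)-Dh(x_0,v)\|\le\varepsilon$.

Lemma 3.3, with $\chi=\psi+\varepsilon$, gives a zero of $H_t$ in $Z$. We obtain feasible points arbitrarily close to $x_0$ at which every objective is smaller, contrary to (d). □

In particular, under the hypotheses of Theorem 4.7, the Kuhn-Tucker form holds whenever (5) has no nonzero solution with $\lambda=0$. Example 4.4(a) shows that Theorem 4.1(iii) remains informative when such solutions exist.
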